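# A posteriori bounds for the spectral error of empirical integral operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a Hilbert–Schmidt integral operator on $L_2(P)$ with symmetric kernel $h$. Let $H_n$ be the matrix with zero diagonal and off-diagonal entries $n^{-1}h(X_i,X_j)$, where the $X_i$ are independent with law $P$. We ask whether the $\ell_2$ distance between the ordered spectra of $H_n$ and $H$ can be estimated from $H_n$ alone. Let $\Delta_n$ be the sum of the squared diagonal entries of $|H_n|$. With no further assumption on $h$, the mean square distance is at most a universal constant times $\mathbb E\Delta_n$. For bounded kernels, $\Delta_n$ also gives a confidence bound from a single sample. If $H$ is non-negative definite, the mean square bound is of the exact order, and the spurious negative eigenvalues of $H_n$ carry a universal fraction of the mean square error of the whole spectrum. For such $H$ we find the order of this error for every $n\ge2$, and a necessary and sufficient condition for convergence at the rate $n^{-1/2}$, under which the positive eigenvalues satisfy a central limit theorem in $\ell_2$. The results apply to Green functions of elliptic operators.

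*Keywords:* a posteriori error bounds; eigenvalues; Green functions; integral operators; random matrices

## 1. Introduction

Consider a probability space $(S,\mathscr S,P)$, a symmetric function $h\in L_2(P\times P)$, and the operator $H$ on $L_2(P)$ with kernel $h$. From independent variables $X_1,X_2,\dots$ with law $P$ we form the matrix
$$H_n=\frac1n\big((1-\delta_{ij})h(X_i,X_j):1\le i,j\le n\big).\tag{1.1}$$
Koltchinskii and Giné (2000) proved that the $\ell_2$ rearrangement distance between the two spectra,
$$\eta_n:=\delta_2(\lambda(H_n),\lambda(H)),$$
tends to zero almost surely. The convergence can be arbitrarily slow. Their bounds on its speed involve the eigenvalues and eigenfunctions of $H$, which are the objects one is trying to compute.

The diagonal must be removed if the theorem is to cover all square-integrable kernels, among them Green functions, which may be infinite there. The removal has a side effect. Since $H_n$ has trace zero, it has negative eigenvalues (unless it vanishes) even when $H$ has none. These eigenvalues are wrong, and one can see that they are wrong without knowing the spectrum of $H$. How much do they reveal about the error in the other eigenvalues?

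We show that they determine its order in mean square. Let $\nu_n^2$ be the sum of the squares of the negative eigenvalues of $H_n$. There is a universal constant $C$ such that, for every non-negative definite $H$ and every $n\ge2$,
$$\mathbb E\nu_n^2\le\mathbb E\eta_n^2\le C\,\mathbb E\nu_n^2.\tag{1.2}$$
The upper bound comes from an inequality valid for all symmetric $h\in L_2(P\times P)$. Put $|H_n|=(H_n^2)^{1/2}$ and
$$\Delta_n:=\sum_{i=1}^n\big(|H_n|_{ii}\big)^2 .$$
Then
$$\mathbb E\eta_n^2\le C\,\mathbb E\Delta_n.\tag{1.3}$$
If moreover $|h|\le M$, the expectations can be dispensed with: for $u\ge1$, with probability at least $1-2e^{-u}$,
$$\eta_n\le C\big(\sqrt{u\Delta_n}+uMn^{-1/2}\big).\tag{1.4}$$
Thus $\Delta_n$ plays for the spectrum the part that the sample variance plays in an empirical Bernstein inequality (Maurer and Pontil 2009). It accounts for the bias of the eigenvalues as well as for their fluctuations. Our constants are large, so these are statements about orders of magnitude.

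Earlier bounds for $\delta_2$ are a priori bounds. Koltchinskii and Giné assume that the eigenfunctions are in $L_4(P)$. Rosasco *et al.* (2010) obtain the rate $n^{-1/2}$ for bounded reproducing kernels, with the diagonal retained. De Castro *et al.* (2017) treat indefinite kernels in terms of sup-norms of eigenfunctions. For individual eigenvalues or groups of them, see Braun (2006), Araya Valdivia (2018), Aalipur (2026), Bae and Polonik (2026) and Stankewitz and Wahl (2026). For worst-case sup-norm errors with bounded entries, see Bhattacharjee *et al.* (2024) and Swartworth and Woodruff (2025).

Closer in purpose are the data-dependent bounds of Shawe-Taylor *et al.* (2005) and Blanchard *et al.* (2007), which concern sums of eigenvalues of bounded reproducing kernels. Negative eigenvalues serve as an informal gauge of noise in classical scaling (Sibson 1979). Bakshi *et al.* (2020) and Nenadov and Verlinde (2026) use the negative eigenvalues of a random submatrix to detect that a large matrix is far from non-negative definite. We know of no earlier result of the type (1.2)–(1.4).

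Section 2 collects some matrix inequalities. Section 3 proves (1.2) and (1.3). Section 4 proves (1.4), together with a single-sample result for unbounded kernels under a negligibility condition on the columns of $H_n$. In Section 5 we compute the order of $\mathbb E\Delta_n$, which for non-negative definite $H$ is that of $\mathbb E\eta_n^2$. For the same operators, Section 6 determines when the rate is $n^{-1/2}$ and gives the limit law. Examples are in Section 7.

The main tool is the observation that the bias of the square root of a random non-negative definite operator is dominated by its standard deviation. This is a case of the inequality of Powers and Størmer (1970). We apply it once to each variable of $h$, and the first application bounds the quantity needed for the second. The random splitting of the sample is borrowed from the theory of Rademacher penalties (Koltchinskii 2001).

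## 2. Notation and some matrix inequalities

The symbol $\|\cdot\|$ denotes the norm of a vector in a Hilbert space and the Hilbert–Schmidt norm of an operator. For a random variable, $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$. The letter $C$ denotes universal constants. We write $A\preceq B$ if $B-A$ is non-negative definite.

A symmetric Hilbert–Schmidt operator decomposes as $A=A_+-A_-$, with $|A|=A_++A_-$. Let $\lambda_\pm(A)$ be the non-increasing sequence of eigenvalues of $A_\pm$, completed by zeros. Then
$$\delta_2^2(\lambda(A),\lambda(B))=\|\lambda_+(A)-\lambda_+(B)\|^2+\|\lambda_-(A)-\lambda_-(B)\|^2 .\tag{2.1}$$
For symmetric operators on the same space,
$$\delta_2(\lambda(A),\lambda(B))\le\|A-B\|,\qquad \big\||A|-|B|\big\|\le\|A-B\|.\tag{2.2}$$
The first is the Hoffman–Wielandt inequality, and the second follows by expanding in the two eigenbases. We also use that $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$. See Bhatia (1997) for these facts.

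Let $F$ be a square-integrable Hilbert space valued function of independent variables, and let $F_i$ be any function of all of them but the $i$th. The Efron–Stein inequality, applied to each coordinate, gives
$$\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2.\tag{2.3}$$

Let $G$ be a linear map from $\mathbb R^n$ into a Hilbert space. Put $|G|=(G^*G)^{1/2}$ and $|G^*|=(GG^*)^{1/2}$. The polar decomposition is $G=T|G|=|G^*|T$, where $T$ is a partial isometry vanishing on $\ker G$. Then $T^*|G^*|T=|G|$, and $TT^*$ is the projection onto the range of $G$. We define
$$\Delta(G):=\sum_{i=1}^n\big(|G|_{ii}\big)^2,$$
so that $\Delta_n=\Delta(H_n)$. If $A$ is a symmetric matrix with zero diagonal, then $(A_+)_{ii}=(A_-)_{ii}=|A|_{ii}/2$. Since $\nu_n=\|(H_n)_-\|$, this gives
$$\Delta_n\le4\nu_n^2.\tag{2.4}$$
Finally, $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$, and $Q_i$ is the projection onto $e_i^\perp$.

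**Lemma 2.1.** *(a) For every orthogonal projection $Q$ of $\mathbb R^n$, $Q|G|Q\preceq|GQ|$.*

*(b) The operator $N_i=|G^*|-|(GQ_i)^*|$ is non-negative definite, and $\|N_i\|\le\operatorname{tr}N_i\le|G|_{ii}$.*

**Proof.** For (a), take square roots in $(Q|G|Q)^2\preceq Q|G|^2Q$. For (b), take square roots in $GQ_iG^*\preceq GG^*$, and note that
$$\operatorname{tr}|(GQ_i)^*|\ge\operatorname{tr}(T^*GQ_i)=\operatorname{tr}|G|-|G|_{ii}.\qquad\square$$

**Lemma 2.2.** *If $U,V\succeq0$ are matrices, then $\big\|U+V-|U-V|\big\|\le2(\operatorname{tr}UV)^{1/2}$.*

**Proof.** Let $A=U-V$ and $Z=U-A_+=V-A_-$, so that $U+V-|A|=2Z$. Since $A_+A_-=0$,
$$\operatorname{tr}UV=\operatorname{tr}A_+Z+\operatorname{tr}A_-Z+\|Z\|^2 .$$
Here $\operatorname{tr}A_+Z=\operatorname{tr}A_+V\ge0$ and $\operatorname{tr}A_-Z=\operatorname{tr}A_-U\ge0$. □

For the adjacency matrix of a graph, the numbers $|A|_{ii}$ are the vertex energies of Arizmendi *et al.* (2018). The next lemma is related to bounds on the change of $\operatorname{tr}|A|$ under deletion of a vertex (Espinal and Rada 2024).

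**Lemma 2.3.** *Let $A$ be a symmetric matrix with zero diagonal. Put $A_i=Q_iAQ_i$, $a_i=|A|_{ii}$ and $\rho=\max_j\|Ae_j\|$. Then $a_i\le\rho$ and*
$$\delta_2(\lambda(A),\lambda(A_i))\le2a_i,\qquad|\Delta(A)-\Delta(A_i)|\le7\rho a_i .$$

**Proof.** With $J=\operatorname{sgn}A$ we have
$$\operatorname{tr}|A_i|\ge\operatorname{tr}(A_iJ)=\operatorname{tr}|A|-2a_i .$$
By interlacing, $\lambda_\pm(A_i)\le\lambda_\pm(A)$ coordinatewise. The $\ell_1$ distance between the ordered spectra is therefore $\operatorname{tr}|A|-\operatorname{tr}|A_i|\le2a_i$, which proves the first inequality.

The matrix $Y=|AQ_i|$ dominates $Q_i|A|Q_i$ by Lemma 2.1. It dominates $|A_i|$ because $A_i^2\preceq Q_iA^2Q_i$. As $\operatorname{tr}Y\le\operatorname{tr}|A|$, the two differences have traces at most $a_i$ and $2a_i$. Hence
$$\sum_{j\ne i}\big||A|_{jj}-|A_i|_{jj}\big|\le3a_i .$$
All diagonal entries of $|A|$ and $|A_i|$ lie in $[0,\rho]$, since $|A|_{jj}\le\|Ae_j\|$. So $|\Delta(A)-\Delta(A_i)|\le a_i^2+6\rho a_i\le7\rho a_i$. □

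## 3. The bound in mean square

**Theorem 3.1.** *For every symmetric $h\in L_2(P\times P)$ and every $n\ge2$,*
$$\mathbb E\eta_n^2\le C\,\mathbb E\Delta_n.\tag{3.1}$$
*One may take $C=7008$. If $H\succeq0$, then $\nu_n\le\eta_n$ and*
$$\mathbb E\nu_n^2\le\mathbb E\eta_n^2\le4C\,\mathbb E\nu_n^2.\tag{3.2}$$

The proof rests on the following lemma.

**Lemma 3.2.** *Suppose that the columns $Ge_1,\dots,Ge_n$ of $G$ are independent square-integrable vectors in a separable Hilbert space. Let $\Sigma=\mathbb EGG^*$. Then*
$$\big\|\mathbb E|G^*|-\Sigma^{1/2}\big\|^2\le\mathbb E\Delta(G),\qquad\mathbb E\big\||G^*|-\Sigma^{1/2}\big\|^2\le2\,\mathbb E\Delta(G).$$

**Proof.** Put $F=|G^*|$, $\bar F=\mathbb EF$ and $v=\mathbb E\|F-\bar F\|^2$. By (2.3) and Lemma 2.1(b), $v\le\mathbb E\Delta(G)$. Next,
$$\Sigma-\bar F^2=\mathbb E(F-\bar F)^2\succeq0,$$
so that $\bar F\preceq\Sigma^{1/2}$ and $v=\operatorname{tr}(\Sigma-\bar F^2)$. Consequently
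$$v-\|\Sigma^{1/2}-\bar F\|^2=2\operatorname{tr}\bar F(\Sigma^{1/2}-\bar F)\ge0 .$$
This is the first inequality. Adding the variance $v$ gives the second. □

Write $h_x=h(x,\cdot)$. For almost every $x$, this function belongs to the closure of the range of $H$, which is separable. Between $H$ and $H_n$ we place the operator in which only one variable is sampled:
$$R:\mathbb R^n\to L_2(P),\qquad Re_i=n^{-1/2}h_{X_i}.$$
Its columns are independent and $\mathbb ERR^*=H^2$. We set
$$\sigma^2:=\mathbb E\Delta(R).$$
The operator $R$ cannot be computed from $H_n$. Our first step is to show that $\sigma$ is nevertheless controlled by the observable statistic.

**Proposition 3.3.** *For $n\ge2$, $\sigma^2\le48\,\mathbb E\Delta_n$.*

**Proof.** Let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs, independent of the sample. Let $I=\{i:\epsilon_i=1\}$, let $Q$ be the projection onto the coordinates in $I$, and put
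$$B=QH_n(1-Q),\qquad\theta=1-\#I/n .$$
Denote by $\mathbb E'$ expectation conditional on the signs and on $(X_i)_{i\in I}$. Conditionally, the columns of $B$ are independent, and
$$\mathbb E'BB^*=\theta\,QR^*RQ=\theta|RQ|^2 .$$
Lemma 3.2 therefore gives
$$\big\|\theta^{1/2}|RQ|-\mathbb E'|B^*|\big\|^2\le\mathbb E'\Delta(B).$$
Keeping only the diagonal entries, we obtain
$$\theta^{1/2}\Delta(RQ)^{1/2}\le(\mathbb E'\Delta(B^*))^{1/2}+(\mathbb E'\Delta(B))^{1/2}.$$
The matrix $|B+B^*|$ is block diagonal with blocks $|B^*|$ and $|B|$. Hence $\theta\Delta(RQ)\le2\mathbb E'\Delta(B+B^*)$.

By Lemma 2.1(a), $\Delta(RQ)\ge\sum_{i\in I}(|R|_{ii})^2$. Also $\mathbb E\,\theta1_{\{i\in I\}}=(n-1)/(4n)\ge1/8$. It follows that
$$\sigma^2\le16\,\mathbb E\Delta(B+B^*).\tag{3.3}$$

Now write $A=H_n$ and $A'=(\epsilon_i\epsilon_jA_{ij})$. Then $2(B+B^*)=A-A'=U-V$, where
$$U=A_++A'_-,\qquad V=A_-+A'_+ .$$
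The diagonal of $U+V$ is twice that of $|A|$. Lemma 2.2 thus yields
$$\Delta(B+B^*)^{1/2}\le\Delta_n^{1/2}+(\operatorname{tr}UV)^{1/2}.$$
We have $\operatorname{tr}UV=\operatorname{tr}A_+A'_++\operatorname{tr}A_-A'_-$. Its average over the signs is
$$\sum_i\big((A_+)_{ii}^2+(A_-)_{ii}^2\big)=\Delta_n/2 .$$
So $\mathbb E\Delta(B+B^*)\le(1+2^{-1/2})^2\mathbb E\Delta_n\le3\mathbb E\Delta_n$, and (3.3) completes the proof. □

The second step is to show that $\sigma$ controls the error.

**Proposition 3.4.** *We have $\mathbb E\eta_n^2\le146\sigma^2$ and $\mathbb E\Delta_n\le210\sigma^2$.*

**Proof.** Let $R=|R^*|T$ be the polar decomposition, and put
$$D=|R^*|-|H|,\qquad\beta=\|D\|,\qquad\gamma=\Delta(R)^{1/2},\qquad\psi_i=Te_i .$$
By Lemma 3.2,
$$\|\beta\|_2\le\sqrt2\,\sigma,\qquad\|\gamma\|_2=\sigma.\tag{3.4}$$
We shall compare both $H$ and $H_n$ with the matrix $T^*HT$.

Let $\Pi=TT^*$. The operators $T^*HT$ and $\Pi H\Pi$ have the same non-zero eigenvalues. Since $|R^*|(1-\Pi)=0$,
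$$\|H-\Pi H\Pi\|\le\sqrt2\,\big\||H|(1-\Pi)\big\|\le\sqrt2\,\beta.\tag{3.5}$$
Since $\langle\psi_i,|R^*|\psi_i\rangle=|R|_{ii}$, we also have
$$\sum_i\langle\psi_i,H\psi_i\rangle^2\le\sum_i\langle\psi_i,|H|\psi_i\rangle^2\le(\gamma+\beta)^2.\tag{3.6}$$
This bounds the diagonal of $T^*HT-H_n$.

For the other entries we leave out one point at a time. Let $R_i=RQ_i=|R_i^*|T_i$, which does not depend on $X_i$. Put $N_i=|R^*|-|R_i^*|$ and $J=\operatorname{sgn}H$, and define
$$\xi_i:=H_ne_i-T_i^*JRe_i\in\mathbb R^n .$$
The $i$th coordinate of $\xi_i$ is zero, because $T_ie_i=0$. For $j\ne i$, its $j$th coordinate is $n^{-1/2}$ times the value at $x=X_i$ of the function
$$x\mapsto n^{-1/2}h(X_j,x)-\langle h_x,JT_ie_j\rangle .$$
As an element of $L_2(P)$, this function is $R_ie_j-|H|T_ie_j=(D-N_i)T_ie_j$, and it does not depend on $X_i$. Integrating first in $X_i$ gives $\mathbb E\|\xi_i\|^2\le n^{-1}\mathbb E\|D-N_i\|^2$. By Lemma 2.1(b), $\sum_i\|N_i\|^2\le\gamma^2$, and so
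$$\mathbb E\sum_i\|\xi_i\|^2\le\mathbb E(\beta+\gamma)^2.\tag{3.7}$$

Next, $Re_i=(|H|+D)\psi_i$ and $J|H|=|H|J=H$. Therefore
$$JRe_i=|R_i^*|J\psi_i+(JD-DJ+N_iJ)\psi_i .$$
Moreover, $T_i^*|R_i^*|=R_i^*=Q_iT^*(|H|+D)$. Combining these identities, we find
$$H_ne_i-Q_iT^*HTe_i=\xi_i+T_i^*(JD-DJ+N_iJ)\psi_i+Q_iT^*DJ\psi_i.\tag{3.8}$$
For every Hilbert–Schmidt operator $E$ we have $\sum_i\|E\psi_i\|^2\le\|E\|^2$. Hence the squared norms of the sum of the last two terms in (3.8) add up, over $i$, to at most $(3\beta+\gamma)^2$. With (3.4), (3.6) and (3.7), this gives
$$\big(\mathbb E\|H_n-T^*HT\|^2\big)^{1/2}\le5\|\beta\|_2+3\|\gamma\|_2\le(5\sqrt2+3)\sigma.\tag{3.9}$$

By (2.2), (3.5) and (3.9), $\|\eta_n\|_2\le5(1+\sqrt2)\sigma$, which is the first assertion.

For the second, note that $|T^*HT|=T^*|\Pi H\Pi|T$. By (2.2) and (3.5),
$$\big\||H_n|-T^*|H|T\big\|\le\|H_n-T^*HT\|+\sqrt2\,\beta .$$
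Taking diagonals and using (3.6) and (3.9), we get $\|\Delta_n^{1/2}\|_2\le6(1+\sqrt2)\sigma$. □

**Proof of Theorem 3.1.** The two propositions give (3.1) with $C=146\cdot48$. If $H\succeq0$, then $\nu_n\le\eta_n$ by (2.1), and (3.2) follows from (2.4). □

**Remark 3.5.** We have not tried to optimize the constants. The one in (3.2) cannot be smaller than 4. Indeed, take $h(x,y)=p^{-1}1_I(x)1_I(y)$ with $P(I)=p$. If $N\ge1$ sample points fall in $I$, the corresponding block of $H_n$ has the eigenvalue $(N-1)/(np)$ once and the eigenvalue $-1/(np)$ with multiplicity $N-1$. As $p\to0$, $\mathbb E\nu_n^2\to(n-1)/(2n)$ and $\mathbb E\eta_n^2\to1+(n-1)/n$.

**Remark 3.6.** For indefinite kernels, (3.1) cannot be reversed. Let $h(x,y)=\phi(x)\phi(y)-\psi(x)\psi(y)$, where $\phi$ and $\psi$ are orthogonal and take the values $\pm1$. The non-zero eigenvalues of $H_n$ are $\pm(1-c_n^2)^{1/2}$, where $c_n=n^{-1}\sum_i\phi(X_i)\psi(X_i)$. Thus $\mathbb E\eta_n^2=O(n^{-2})$. On the other hand, $\Delta_n\ge(\operatorname{tr}|H_n|)^2/n=4(1-c_n^2)/n$.

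## 4. Bounds from a single sample

We now replace $\mathbb E\Delta_n$ by $\Delta_n$. Some assumption is needed, because a sample says nothing about a part of $S$ that it has not visited (see Section 7.2).

**Theorem 4.1.** *Let $h$ be symmetric with $|h|\le M$. For all $n\ge2$ and $u\ge1$,*
$$\Pr\Big\{\eta_n>C\Big(\sqrt{u\Delta_n}+\frac{uM}{\sqrt n}\Big)\Big\}\le2e^{-u}.$$

**Proof.** We use the entropy method. Write $\operatorname{Ent}Y=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$. Let $Z$ be a bounded function of the sample, and let $Z_i$ not depend on $X_i$. Theorem 6.6 of Boucheron *et al.* (2013) states that, for all real $t$,
$$\operatorname{Ent}e^{tZ}\le\sum_i\mathbb E\,e^{tZ}\varphi(-t(Z-Z_i)),\qquad\varphi(x)=e^x-x-1 .$$
If $|t(Z-Z_i)|\le1$ for all $i$, it follows that
$$\operatorname{Ent}e^{tZ}\le t^2\,\mathbb E\Big[e^{tZ}\sum_i(Z-Z_i)^2\Big].\tag{4.1}$$
Put $b=M^2/n$ and $v=\mathbb E\Delta_n$. Every column of $H_n$ has squared norm at most $b$.

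First take $Z=\Delta_n$ and $Z_i=\Delta(Q_iH_nQ_i)$. By Lemma 2.3,
$$|Z-Z_i|\le7b,\qquad\sum_i(Z-Z_i)^2\le49b\Delta_n .$$
For $f(t)=\log\mathbb Ee^{t\Delta_n}$ and $0<|t|\le1/(98b)$, inequality (4.1) reads $(f(t)/t)'\le49bf'(t)$. Integrating between $0$ and $t$, we obtain, for either sign of $t$,
$$f(t)\le\frac{tv}{1-49bt}.\tag{4.2}$$
The choice $t=-1/(98b)$ and Markov's inequality give
$$\Pr\{v>\tfrac32\Delta_n+147bu\}\le e^{-u}.\tag{4.3}$$

Next take $Z=\eta_n$ and $Z_i=\delta_2(\lambda(Q_iH_nQ_i),\lambda(H))$. By Lemma 2.3,
$$|Z-Z_i|\le2\sqrt b,\qquad\sum_i(Z-Z_i)^2\le4\Delta_n .$$
Let $0<t\le1/(28\sqrt b)$. We apply (4.1) and then the duality inequality $\mathbb EWY\le\operatorname{Ent}Y+\mathbb EY\log\mathbb Ee^W$, with $Y=e^{tZ}$ and $W=8t^2\Delta_n$. This gives
$$\operatorname{Ent}e^{tZ}\le\tfrac12\operatorname{Ent}e^{tZ}+\tfrac12f(8t^2)\,\mathbb Ee^{tZ}.$$
By (4.2), $f(8t^2)\le16t^2v$. Integration in $t$ now yields $\log\mathbb Ee^{t(\eta_n-\mathbb E\eta_n)}\le16t^2v$ in the same range of $t$. Therefore
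$$\Pr\{\eta_n>\mathbb E\eta_n+8\sqrt{uv}+28u\sqrt b\}\le e^{-u}.\tag{4.4}$$
Since $\mathbb E\eta_n\le C\sqrt v$ by Theorem 3.1, the result follows from (4.3) and (4.4). □

For unbounded kernels it is enough that the largest column be negligible. Let $\rho_n=\max_i\|H_ne_i\|$.

**Theorem 4.2.** *Let $h\in L_2(P\times P)$ be symmetric and non-zero, and suppose that $\mathbb E\rho_n^2=o(\mathbb E\Delta_n)$. Then $\Delta_n/\mathbb E\Delta_n\to1$ in probability, and $\eta_n/\Delta_n^{1/2}=O_P(1)$. If also $H\succeq0$, then $\nu_n\le\eta_n$ and $\eta_n/\nu_n=O_P(1)$.*

**Proof.** Lemma 2.3 and the inequality $|\sqrt x-\sqrt y|\le|x-y|/\sqrt x$ give
$$\sum_i\big(\Delta_n^{1/2}-\Delta(Q_iH_nQ_i)^{1/2}\big)^2\le49\rho_n^2 .$$
By (2.3), $\operatorname{var}\Delta_n^{1/2}\le49\mathbb E\rho_n^2$. Thus $(\Delta_n/\mathbb E\Delta_n)^{1/2}$ has second moment 1 and variance tending to zero, which proves the first assertion. The others follow from Theorem 3.1 and (2.4). □

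## 5. Rates of convergence

Let $\lambda_r$ be the non-zero eigenvalues of $H$, in order of non-increasing absolute value, with orthonormal eigenfunctions $\phi_r$. For $m\ge0$ set
$$\kappa_m(x)=\sum_{r\le m}|\lambda_r|\phi_r^2(x),\qquad\tau_m(x)=\sum_{r>m}\lambda_r^2\phi_r^2(x),$$
and define
$$\mathcal K_n:=\int_S\inf_{m\ge0}\Big\{\frac{\kappa_m^2(x)}n+\tau_m(x)\Big\}\,\mathrm dP(x).\tag{5.1}$$
In the bounds of Koltchinskii and Giné (2000, Section 4), the expansion of $h$ is cut at a single index. In (5.1) the index depends on the point. This is what allows a two-sided estimate with no condition on the eigenfunctions.

**Theorem 5.1.** *For every symmetric $h\in L_2(P\times P)$ and $n\ge2$,*
$$C^{-1}\mathcal K_n\le\mathbb E\Delta_n\le C\mathcal K_n,$$
*and hence $\mathbb E\eta_n^2\le C\mathcal K_n$. If $H\succeq0$, then also $\mathbb E\eta_n^2\ge C^{-1}\mathcal K_n$.*

**Proof.** By Propositions 3.3 and 3.4 and by (2.4), it suffices to show that $\sigma^2$ and $\mathcal K_n$ are comparable. Neither changes when $H$ is replaced by $|H|$, since $R^*R$ depends only on $H^2$. We may therefore assume $H\succeq0$.

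Let $m(x)$ be any measurable function with values in $\{0,1,\dots\}$, and put
$$g(x,y)=\sum_{r\le m(x)\wedge m(y)}\lambda_r\phi_r(x)\phi_r(y).$$
This is the inner product of the vectors $(\lambda_r^{1/2}\phi_r(x)1_{\{r\le m(x)\}})_r$ at $x$ and at $y$. So the matrix $G_n=(g(X_i,X_j)/n)$, with its diagonal, is non-negative definite, and $\nu_n\le\|H_n-G_n\|$ by (2.1) and (2.2).

On the set where $m(x)\le m(y)$, the difference $h-g$ agrees with $\sum_{r>m(x)}\lambda_r\phi_r(x)\phi_r(y)$. The square of the latter function has integral $\int\tau_{m(x)}(x)\,\mathrm dP(x)$ over $S\times S$. By symmetry,
$$\mathbb E\nu_n^2\le2\int\tau_{m(x)}(x)\,\mathrm dP(x)+\frac1n\int\kappa_{m(x)}^2(x)\,\mathrm dP(x).$$
Minimizing over $m(\cdot)$ gives $\mathbb E\nu_n^2\le2\mathcal K_n$. Hence $\sigma^2\le384\mathcal K_n$, by Proposition 3.3 and (2.4).

For the converse, let $k(x)$ denote the integrand in (5.1). We claim that, for any decomposition $h_x=H^{1/2}f+w$,
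$$k(x)\le20\big(n^{-1}\|f\|^4+\|w\|^2\big).\tag{5.2}$$
Put $t=\max(\|f\|^2/n,\|w\|/\sqrt n)$, which we may suppose positive, and let $m$ be the number of eigenvalues larger than $t$. Since
$$\lambda_r^2\phi_r^2(x)\le2\lambda_r\langle f,\phi_r\rangle^2+2\langle w,\phi_r\rangle^2,$$
we have
$$\kappa_m(x)\le2\|f\|^2+2\|w\|^2/t\le4nt,\qquad\tau_m(x)\le2t\|f\|^2+2\|w\|^2\le4nt^2 .$$
So $k(x)\le20nt^2$, which proves (5.2).

In the notation of Proposition 3.4, $h_{X_i}=\sqrt n\,H\psi_i+\sqrt n\,D\psi_i$. Applying (5.2) at each $X_i$, and then (3.6) and (3.4), we obtain
$$\mathcal K_n=\mathbb E\,\frac1n\sum_ik(X_i)\le20\,\mathbb E\big[(\gamma+\beta)^2+\beta^2\big]\le160\sigma^2.\qquad\square$$

When the eigenfunctions are evenly spread, the rate depends on the eigenvalues only.

**Corollary 5.2.** *Suppose that $H\succeq0$ and that, for some $L\ge1$, $\sum_{r\le m}\phi_r^2\le Lm$ almost everywhere for all $m$. Put*
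$$s_n=\frac1n\Big(\sum_{r\le n}\lambda_r\Big)^2+\sum_{r>n}\lambda_r^2 .$$
*Then $\eta_n^2\ge s_n/2$ for every sample, and $\mathbb E\eta_n^2\le CL^2s_n$ for $n\ge2$.*

**Proof.** Summation by parts gives $\kappa_n\le L\sum_{r\le n}\lambda_r$, so that $\mathcal K_n\le L^2s_n$.

For the lower bound, let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $H_n$, of which $k$ are positive. They sum to zero. By (2.1) and the Cauchy–Schwarz inequality,
$$\eta_n^2=\sum_{r\le k}(\hat\lambda_r-\lambda_r)^2+\sum_{k<r\le n}\hat\lambda_r^2+\sum_{r>k}\lambda_r^2\ge\frac1n\Big(\sum_{r\le k}\lambda_r\Big)^2+\sum_{r>k}\lambda_r^2 .$$
The last expression is at least $s_n/2$, because $\sum_{k<r\le n}\lambda_r^2\ge n^{-1}(\sum_{k<r\le n}\lambda_r)^2$. □

## 6. The root-$n$ rate and the central limit theorem

Throughout this section $H\succeq0$, and
$$\kappa(x)=\sum_r\lambda_r\phi_r^2(x)\in[0,\infty].$$
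Let $I_1,I_2,\dots$ be the successive blocks of indices on which $\lambda_r$ is constant. Let $G_P$ be the centred Gaussian process on $L_2(P)$ with the covariance of $P$. When the $\phi_r$ are in $L_4(P)$, set
$$\Gamma_j=\big(\lambda_rG_P(\phi_r\phi_s):r,s\in I_j\big),$$
and let $\lambda^\downarrow(\Gamma_j)$ be the vector of its eigenvalues in non-increasing order.

Koltchinskii and Giné (2000, Theorem 6.1) obtained $\oplus_j\lambda^\downarrow(\Gamma_j)$ as a limit in $\ell_2$ for the matrix with its diagonal retained, under their conditions (5.2) and (6.1)–(6.3). For $H_n$ they obtained convergence in $c_0$. In the non-negative definite case one condition suffices, and it is necessary.

**Theorem 6.1.** *Let $H\succeq0$ be Hilbert–Schmidt. Then*
$$n\nu_n^2\to\int\kappa^2\,\mathrm dP\in[0,\infty]\quad\text{a.s.}\tag{6.1}$$
*In particular, $\sqrt n\,\eta_n\to\infty$ a.s. if $\kappa\notin L_2(P)$. If $\kappa\in L_2(P)$, then*
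$$\sqrt n\big(\lambda_+(H_n)-\lambda_+(H)\big)\to\oplus_j\lambda^\downarrow(\Gamma_j)\quad\text{in law in }\ell_2,\tag{6.2}$$
*with the limit completed by zeros if $H$ has finite rank, and*
$$n\eta_n^2\to\int\kappa^2\,\mathrm dP+\sum_j\|\Gamma_j\|^2\quad\text{in law}.\tag{6.3}$$

**Proof.** We begin with the lower bound in (6.1). Fix $m$ and $0<\theta<1$, and put $w=\kappa_m\wedge m$ and $W_n=\operatorname{diag}(w(X_i))$. Let $f_1,\dots,f_k$ be an orthonormal basis of the span of the functions $w^{1/2}\phi_r$, $r\le m$, and put $F_l=n^{-1/2}(f_l(X_i))_{i\le n}$.

The Gram matrix of the $F_l$ tends a.s. to the identity. Hence, for large $n$, the matrix
$$Z_n=W_n^{1/2}\Big(1-\theta\sum_lF_lF_l^*\Big)W_n^{1/2}$$
satisfies $0\preceq Z_n\preceq W_n$. As $H_n$ has zero diagonal,
$$\nu_n\|W_n\|\ge\operatorname{tr}\big((H_n)_-Z_n\big)\ge-\operatorname{tr}(H_nZ_n)=\theta\sum_l\langle W_n^{1/2}F_l,H_nW_n^{1/2}F_l\rangle .$$
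By the strong law for U-statistics, the right-hand side converges a.s. to
$$\theta\sum_l\langle w^{1/2}f_l,Hw^{1/2}f_l\rangle\ge\theta\sum_{r\le m}\lambda_r\int w\phi_r^2\,\mathrm dP\ge\theta\int w^2\,\mathrm dP .$$
Also $\|W_n\|^2/n\to\int w^2\,\mathrm dP$ a.s. Letting $\theta\uparrow1$ and $m\to\infty$, we conclude that $\liminf n\nu_n^2\ge\int\kappa^2\,\mathrm dP$ a.s.

Suppose from now on that $\kappa\in L_2(P)$. The vector $v(x)=(\lambda_r^{1/2}\phi_r(x))_r$ has squared norm $\kappa(x)$, and $h(x,y)=\langle v(x),v(y)\rangle$ almost everywhere. Let
$$\tilde H_n=\big(n^{-1}\langle v(X_i),v(X_j)\rangle\big)\succeq0 .$$
The diagonal matrix $\tilde H_n-H_n$ is the sum of $\tilde H_n-(H_n)_+$ and $(H_n)_-$. The inner product of these two matrices is $\operatorname{tr}\tilde H_n(H_n)_-\ge0$. Therefore
$$n\|\tilde H_n-(H_n)_+\|^2+n\nu_n^2\le\frac1n\sum_i\kappa^2(X_i).$$With the lower bound, this proves (6.1), and it also shows that
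$$\sqrt n\,\|\tilde H_n-(H_n)_+\|\to0\quad\text{a.s.}\tag{6.4}$$
In other words, taking the positive part restores the missing diagonal.

It remains to prove (6.2) for $\tilde H_n$. We pass to covariance operators, as in Dauxois *et al.* (1982) and Blanchard *et al.* (2007). The non-zero eigenvalues of $\tilde H_n$ are those of $\Sigma_n=n^{-1}\sum_iv(X_i)\otimes v(X_i)$, whose mean is $\Lambda=\operatorname{diag}(\lambda_r)$. By the central limit theorem in Hilbert space, $\sqrt n(\Sigma_n-\Lambda)$ converges in law, for the Hilbert–Schmidt norm, to $\big((\lambda_r\lambda_s)^{1/2}G_P(\phi_r\phi_s)\big)$.

For a symmetric Hilbert–Schmidt matrix $B$, let $\ell(B)=\oplus_j\lambda^\downarrow(B|_{I_j\times I_j})$. If $B$ has finitely many non-zero entries, first-order perturbation theory in finite dimensions gives
$$t^{-1}\big(\lambda_+(\Lambda+tB)-\lambda_+(\Lambda)\big)\to\ell(B)\quad\text{in }\ell_2\text{ as }t\downarrow0 .$$
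By (2.2), both sides are 1-Lipschitz functions of $B$. The convergence therefore holds for all $B$, uniformly on compact sets. The continuous mapping theorem and (6.4) now give (6.2). Finally, (6.3) follows from (2.1), (6.1) and (6.2). □

Since $\mathbb E\sum_j\|\Gamma_j\|^2\le\int\kappa^2\,\mathrm dP$, the limit law of $\eta_n^2/\nu_n^2$ has mean between 1 and 2 whenever $0\ne\kappa\in L_2(P)$. In this regime the negative eigenvalues are a much closer guide than the constant in Theorem 3.1 suggests.

## 7. Examples

### 7.1. Green functions

Let $S$ be a bounded domain in $\mathbb R^d$ and $P$ the uniform distribution on it. Let $\mathcal L$ be a symmetric, uniformly elliptic operator in divergence form, with bounded measurable coefficients and Dirichlet boundary condition. Denote its eigenvalues by $\mu_1\le\mu_2\le\cdots$. In this subsection $c$ denotes constants depending on $\mathcal L$ and $S$.

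The heat kernel is sub-Markovian and satisfies $0\le p_t(x,y)\le ct^{-d/2}$ (Davies 1989, Corollary 3.2.8). Taking $t=1/\mu_m$ gives
$$\sum_{r\le m}\phi_r^2\le c\mu_m^{d/2}.$$
Integration shows that $m\le c\mu_m^{d/2}$. The min–max principle, applied to a cube inside $S$, shows that $\mu_m^{d/2}\le cm$.

Let $H=(\mathcal L+s)^{-\alpha}$ with $s>0$ and $\alpha>d/4$. Corollary 5.2 applies with $\lambda_r\asymp r^{-2\alpha/d}$, and together with Theorem 3.1 it gives
$$\mathbb E\eta_n^2\asymp\mathbb E\nu_n^2\asymp\begin{cases}n^{1-4\alpha/d},&d/4<\alpha<d/2,\\ n^{-1}\log^2n,&\alpha=d/2,\\ n^{-1},&\alpha>d/2.\end{cases}\tag{7.1}$$
The bound (7.38) of Koltchinskii and Giné (2000) is $O(n^{-(4\alpha-d)/(4\alpha+d)})$. For $\alpha=1$ it gives $n^{-1/3}$ in the plane and $n^{-1/7}$ in three dimensions. The true orders are $n^{-1}\log^2n$ and $n^{-1/3}$.

In all three cases of (7.1), one sample is enough: $\eta_n/\nu_n$ is at least 1 and is bounded in probability. For $\alpha>d/2$ this follows from Theorem 6.1, as $\kappa$ is bounded. For $\alpha\le d/2$ we check the hypothesis of Theorem 4.2. Take $q=2$ if $\alpha=d/2$, and otherwise choose $q$ with
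$$\max(1/2,\,2-4\alpha/d)<1/q<3/2-2\alpha/d .$$
The $L_{2q}$ norm of $p_t(x,\cdot)$ is at most $ct^{-(d/2)(1-1/(2q))}$. Integrating against $t^{\alpha-1}e^{-st}\,\mathrm dt$ shows that $h_x$ is bounded in $L_{2q}(P)$, uniformly in $x$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_j|^q\le2\sum\mathbb E|Y_j|^q$ for independent centred variables and $1\le q\le2$. Apply it to $\sum_{j\ne i}(h^2(X_i,X_j)-\|h_{X_i}\|^2)$, conditionally on $X_i$, and bound the maximum over $i$ by the $\ell_q$ norm. This gives
$$\mathbb E\rho_n^2=O(n^{-1}+n^{2/q-2}).$$
The right-hand side is of smaller order than (7.1), and (7.1) is also the order of $\mathbb E\Delta_n$, by (2.4) and (3.1).

### 7.2. Irregular eigenfunctions

Let $h(x,y)=\phi(x)\phi(y)$ with $\int\phi^2\,\mathrm dP=1$. Theorem 5.1 gives
$$\mathbb E\eta_n^2\asymp\int\min(\phi^2,\phi^4/n)\,\mathrm dP .$$
If $\phi\notin L_4(P)$, the same expression with the minimum outside the integral does not even tend to zero.

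Next let $S_r$ be disjoint sets with $P(S_r)=p_r>0$. For a non-increasing, positive, square-summable sequence $\lambda_r$, take
$$h(x,y)=\sum_r\lambda_rp_r^{-1}1_{S_r}(x)1_{S_r}(y).$$
With $p_r=2^{-r}$ this is the kernel (3.17) of Koltchinskii and Giné. Here
$$\mathbb E\eta_n^2\asymp\sum_r\lambda_r^2\min\big(1,(np_r)^{-1}\big).$$
For instance, $p_r=2^{-r}$ and $\lambda_r=r^{-2}$ give the rate $(\log n)^{-3}$, although $H$ is of trace class.

This family also shows that the hypothesis of Theorem 4.2 cannot simply be dropped. Take $\lambda_r=1/r$, $p_r=2^{-2^r}$ and $n=p_k^{-3/2}$. With probability tending to 1 as $k\to\infty$, the sample avoids all $S_r$ with $r>k$. On this event $H_n$ has at most $k$ positive eigenvalues, so that $\eta_n^2\ge1/(k+1)$. By the computation in Remark 3.5, the expected contribution of the first $k$ blocks to $\nu_n^2$ is at most
$$\sum_{r\le k}\frac{\lambda_r^2}{np_r}\le2p_k^{1/2}.$$
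Hence $\nu_n/\eta_n\to0$ in probability along this subsequence.

### 7.3. Indefinite kernels on spheres

Let $h$ be a rotation-invariant kernel on the $d$-dimensional sphere, with $P$ uniform, and suppose that $\sum_{r>m}\lambda_r^2=O(m^{-a})$ for some $a>0$. Sobolev smoothness $s$ gives this with $a=2s/d$. For such smooth kernels with values in $[0,1]$, De Castro *et al.* (2017, Proposition 4) obtain $\mathbb E\eta_n^2=O((n/\log n)^{-a/(1+a)})$.

We have $\lambda_r^2=O(r^{-1-a})$, so the number $m$ of eigenvalues with $\lambda_r^2>n^{-1-a}$ is $O(n)$. For this $m$, invariance makes $\kappa_m$ constant and equal to $\sum_{r\le m}|\lambda_r|$, while $\int\tau_m\,\mathrm dP=O(n^{-a})$. By Theorem 5.1, both $\mathbb E\Delta_n$ and $\mathbb E\eta_n^2$ are $O(n^{-a})$ if $a<1$ and $O(n^{-1})$ if $a>1$. For bounded $h$ and fixed $u$, the square of the confidence bound in Theorem 4.1 attains these rates in expectation, with no knowledge of $a$ or of the points $X_i$.

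## References

Aalipur, B. (2026) Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584.

Araya Valdivia, E. (2018) Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108.

Arizmendi, O., Fernández Hidalgo, J. and Juárez-Romero, O. (2018) Energy of a vertex. *Linear Algebra Appl.*, **557**, 464–495.

Bae, E. and Polonik, W. (2026) First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.

Bakshi, A., Chepurko, N. and Jayaram, R. (2020) Testing positive semi-definiteness via random submatrices. In *Proceedings of FOCS 2020*, pp. 1191–1202.

Bhatia, R. (1997) *Matrix Analysis*. New York: Springer-Verlag.

Bhattacharjee, R., Dexter, G., Drineas, P., Musco, C. and Ray, A. (2024) Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, **86**, 1764–1829.

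Blanchard, G., Bousquet, O. and Zwald, L. (2007) Statistical properties of kernel principal component analysis. *Machine Learning*, **66**, 259–294.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Braun, M.L. (2006) Accurate error bounds for the eigenvalues of the kernel matrix. *J. Mach. Learn. Res.*, **7**, 2303–2328.

Dauxois, J., Pousse, A. and Romain, Y. (1982) Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. *J. Multivariate Anal.*, **12**, 136–154.

Davies, E.B. (1989) *Heat Kernels and Spectral Theory*. Cambridge: Cambridge University Press.

De Castro, Y., Lacour, C. and Pham Ngoc, T.M. (2017) Adaptive estimation of nonparametric geometric graphs. arXiv:1708.02107.

Espinal, C. and Rada, J. (2024) Graph energy change due to vertex deletion. *MATCH Commun. Math. Comput. Chem.*, **92**, 89–103.

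Koltchinskii, V. (2001) Rademacher penalties and structural risk minimization. *IEEE Trans. Inform. Theory*, **47**, 1902–1914.

Koltchinskii, V. and Giné, E. (2000) Random matrix approximation of spectra of integral operators. *Bernoulli*, **6**, 113–167.

Maurer, A. and Pontil, M. (2009) Empirical Bernstein bounds and sample variance penalization. In *Proceedings of COLT 2009*.

Nenadov, R. and Verlinde, L. (2026) Positive semidefiniteness of random submatrices. arXiv:2611.25662.

Powers, R.T. and Størmer, E. (1970) Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, **16**, 1–33.

Rosasco, L., Belkin, M. and De Vito, E. (2010) On learning with integral operators. *J. Mach. Learn. Res.*, **11**, 905–934.

Shawe-Taylor, J., Williams, C.K.I., Cristianini, N. and Kandola, J. (2005) On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory*, **51**, 2510–2522.

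Sibson, R. (1979) Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling. *J. Roy. Statist. Soc. Ser. B*, **41**, 217–229.

Stankewitz, B. and Wahl, M. (2026) Higher-order spectral perturbation expansions II: kernel matrices and manifold learning. arXiv:2606.16373.

Swartworth, W. and Woodruff, D.P. (2025) Tight sampling bounds for eigenvalue approximation. In *Proceedings of SODA 2025*, pp. 489–516.

von Bahr, B. and Esseen, C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**, 299–303.
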